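# The Number of Models Needed for On-line Estimation of a Random-walk Parameter in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how many models an on-line multi-model algorithm must run, in the worst case, to track a switching parameter. The parameter performs a symmetric random walk, with a fixed step law, on a periodic grid of $K$ points in a fixed dimension $d\ge3$. The algorithm may choose its models adaptively, but can use them only by simulating them on the current data block. A threshold on the block error is assumed to misjudge each model with probability at most $e^{-I}$, where $I$ exceeds a constant. For a band switching matrix the required number of models is of order $(1+I^{-1}\log K)^d$. For a positive matrix with exponentially decaying entries it is of order
$$\frac{(\log K)^d}{I}+(\log K)^{d^2/(d+1)} .$$
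A divide-and-conquer algorithm attains these orders. We construct a scalar nonlinear system on which every algorithm with a small constant multiple of this many models is correct a vanishing fraction of the time as $K\to\infty$.

*Key words:* Parameter Estimation; Multiple Models; Markovian Switching; Lower Bounds.

## 1 Introduction

Multi-model algorithms estimate a parameter by running a bank of candidate models alongside the observed system (Magill, 1965; Lainiotis, 1971). Petridis & Kehagias (1998) gave such an algorithm for nonlinear systems with a Markovian switching parameter. Their analysis assumes that the correct model has a distinctly smaller error than the others, and assumes nothing else about the shape of the error surface. Their algorithm runs all $K$ models of a quantization grid. They observe that this is impractical when the parameter has many components, and propose to search the grid instead, by a divide-and-conquer, genetic or annealing scheme.

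We find out how far this proposal can be taken. When switches are mostly local, the $K$ models can be replaced by a power of $\log K$. In dimension $d\ge3$ we identify that power, and also the rate at which better data can be exchanged for fewer models. If every switch has positive probability, as in the theorem of Petridis & Kehagias, and these probabilities decay exponentially with distance, then the exchange stops at $(\log K)^{d^2/(d+1)}$ models.

Banks that move with the estimate go back to Maybeck & Hentz (1987) and Li & Bar-Shalom (1996). Chong, Nešić, Postoyan & Kuhlmann (2015) refine a grid around a constant parameter. Search theory (Hellman, 1971; Brown, 1980) studies the probability of detecting a moving target within a given time. Kim & Lamacraft (2024) and McCulloch & Nahum (2026) study phase transitions in tracking a random walk as the quality of the measurements varies. Here the scarce resource is the number of grid points that can be examined. We know of no earlier lower bound on this number that applies to all adaptive banks and grows with $K$.

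Two ideas are borrowed. Counting paths to rule out spurious evidence, and hiding a path by drawing it from a widely spread law, both appear in Arias-Castro, Candès, Helgason & Zeitouni (2008). The second goes back to Benjamini, Pemantle & Peres (1998). The exponent $d^2/(d+1)$ comes from two further constructions: a sweep by overlapping cubes, and a path that makes detours around the bank.

## 2 The Estimation Problem and the Algorithm

Consider the system and its models
$$x_s=f(x_{s-1},u_s;z_s),\qquad y_s=g(x_{s-1},u_s;z_s)+w_s,\tag{1}$$
$$x_s^k=f(x^k_{s-1},u_s;k),\qquad y^k_s=g(x^k_{s-1},u_s;k).\tag{2}$$
Samples are grouped in blocks of length $L$, indexed by $t$, and the parameter has a constant value $Z_t$ in block $t$. Let $Y_t$ be the output block of the system, and $Y_t^k$ the block that model $k$ produces if it is run. The rule that initializes a newly started model is regarded as part of the system.

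The parameter set is $\Theta=(\mathbb Z/N\mathbb Z)^d$, so $K=N^d$. We write $\|\cdot\|$ for the maximum norm on $\mathbb Z^d$ and for the induced distance on $\Theta$. The parameter evolves by
$$Z_0=0,\qquad Z_t=Z_{t-1}+\xi_t \pmod N .$$
The step $\xi_t\in\mathbb Z^d$ has law $r$ and is independent of $\mathcal F_{t-1}$, the complete history through block $t-1$. The resulting switching matrix on $\Theta$ is $R$.

An *algorithm with $m$ models* works as follows. In block $t$ it sees $Y_t$. It selects a set $S_t$ of at most $m$ models, one after another if it wishes, and sees their outputs $Y_t^k$. It then announces an estimate $\hat Z_t$. Memory, computation and randomization are unrestricted, but it has no other access to the input or to the models. Its *figure of merit* is
$$c=\limsup_{t\to\infty}\frac1t\sum_{j=1}^t\Pr(\hat Z_j=Z_j).$$

Fix a threshold $h$, and say that model $k$ *fits* block $t$ if $|Y_t-Y_t^k|^2\le h$. We use three conditions.

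**(C1)** $r$ is symmetric, and is positive at $0$ and at the unit vectors $e_1,\dots,e_d$.

**(C2)** Either $r$ has finite support (the *band case*), or $e^{-C(1+\|x\|)}\le r(x)\le Ce^{-\gamma\|x\|}$ for some $C,\gamma>0$ and all $x$ (the *positive case*).

**(C3)** Given $\mathcal F_{t-1}$ and $Z_t$, model $Z_t$ fails to fit block $t$ with probability at most $e^{-I}$, and each other model fits it with probability at most $e^{-I}$.

The errors of different models in one block may be arbitrarily dependent. Below, $C$ denotes constants that depend only on $d$ and $r$ and may change from line to line. Define
$$\begin{aligned}
&\text{band case:}&&J=\min\{I,\log K\},&&m^*=(\log K/J)^d;\\
&\text{positive case:}&&J=\min\{I,(\log K)^{d/(d+1)}\},&&m^*=(\log K)^d/J .
\end{aligned}\tag{3}$$

We now describe the algorithm. By Chernoff's bound there is an integer $v\ge1$, depending only on $r$, such that
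$$\eta_n\doteq\Pr(\|\xi_1\|+\dots+\|\xi_n\|>vn)\le e^{-n}\qquad(n\ge1).\tag{4}$$
In the band case we take $v$ so large that $\eta_n=0$.

The basic operation is a *search* of duration $n$ about a centre $z$. It consists of $q=n/T$ *sweeps* of $T$ blocks each. Cover the cube $\Gamma=\{k:\|k-z\|\le6vn\}$ by $\lfloor T^{1/d}\rfloor^d\le T$ equal cubes of the least possible side, called *tiles*. In the $i$-th block of every sweep, run all models within distance $vT$ of the $i$-th tile, if there is one. The number of models per block is at most
$$C\,(n^d/T+T^d).\tag{5}$$

A *trail* is a sequence $k_1,\dots,k_q$ in $\Theta$ with $k_1\in\Gamma$ and $\sum_j\|k_{j+1}-k_j\|\le vn$. It is *confirmed* if, for at least $q/2$ indices $j$, model $k_j$ was run and fitted in some block of sweep $j$. The search returns the first point of a confirmed trail. If there is none, it returns a uniformly random point of $\Theta$. Dynamic programming finds a confirmed trail in time polynomial in $n$.

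The algorithm runs *levels* $n=n_0,2n_0,4n_0,\dots,n_1$ in parallel. Level $n$ performs consecutive searches of duration $n$. Its *value* is the point it last returned, initially $0$.

- The top level $n_1$ centres each new search at its own value.
- Every other level $n$ centres each new search at the value of level $2n$.
- In each block, all models within distance $3vn_0$ of the value of level $n_0$ are also run. The estimate $\hat Z_t$ is one of these that fits, and is arbitrary if none does.

In the band case, $n_0=1$, $T=1$, and $n_1$ is the least power of two that is at least $\max\{1,8I^{-1}\log K\}$. In the positive case, $n_0$ and $n_1$ are the least powers of two that are at least $J$ and $8\log K$ respectively. Level $n$ then takes for $T$ the largest power of two not exceeding $\min\{I,n^{d/(d+1)}\}$.

## 3 The Number of Models

The following theorems show that $m^*$ is the correct order for $d\ge3$. Their constants depend only on $d$ and $r$.

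**Theorem 1** *Let $d\ge1$ and suppose (C1) and (C2) hold. There are $C_1,I_0,N_0$ such that, for $I\ge I_0$, $N\ge N_0$ and every system satisfying (C3), the algorithm of Section 2 runs at most $C_1m^*$ models per block and*
$$\Pr(\hat Z_t\ne Z_t)\le C_1e^{-J/4}\qquad\text{for every }t.$$

**Theorem 2** *Let $d\ge3$ and suppose (C1) and (C2) hold. There are $\gamma_1>0$ and $N_0$ such that, for all $I\ge1$ and $N\ge N_0$, some system satisfying (C3) has the following property. Every algorithm with $m$ models, where $1\le m\le\gamma_1m^*$, has*
$$c\le N^{-1/4}.$$

**Proof:** The system is constructed in Section 4. Both theorems are proved in the Appendix.

**Remark 1:** For bounded $I$, both cases give $(\log K)^d$. They separate as the data improve. In the band case, doubling $I$ divides $m^*$ by $2^d$, until $m^*$ is constant. In the positive case it only halves $m^*$, and has no effect once $I\ge(\log K)^{d/(d+1)}$. Thus a three-dimensional parameter can require order $(\log K)^{9/4}$ models however reliable the tests are.

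**Remark 2:** Condition (C3) is a finite-block counterpart of the error gap assumed by Petridis & Kehagias. Suppose the $M$ output components carry independent $N(0,\sigma_w^2)$ noise. Suppose also that the squared distance from the noise-free output block is at most $\Delta L/4$ for the correct model and at least $\Delta L$ for the others. With $h=L(M\sigma_w^2+\Delta/2)$, Chernoff's bound gives (C3) with $I$ proportional to $L$. Throughout, the switching law *per block* is held fixed as $I$ varies.

**Remark 3:** Theorem 2 covers genetic, annealing and Monte Carlo schemes that make at most $m$ model evaluations on each block as it arrives. It does not cover running new models on stored inputs, or analysing the formula for $g$. It is a worst-case statement, and a favourable error surface may permit smaller banks.

**Remark 4:** Nearest-neighbour switching in continuous time lies between the two cases of (C2). It satisfies the exponential upper bound, but the lower bound weakens to $-\log r(x)\le C(1+\|x\|)\log(2+\|x\|)$. The positive case of Theorem 1 uses only the upper bound, so it still holds. The lower bound is used only in Lemmas 4 and 5, where the weaker form multiplies the relative entropy estimates by $C\log(2+\kappa)$. Hence the positive case of Theorem 2 holds with $\log K/\log\log K$ in place of $\log K$ in (3).

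## 4 An Example

Number the grid points by a bijection $\nu:\Theta\to\{1,\dots,K\}$. Let the inputs $u_s$ be uniform on $[0,1]$ and the noises $w_s$ be standard Gaussian, all independent of each other and of the parameter. Consider the static scalar system
$$y_s=g(u_s;z_s)+w_s,\qquad g(u;k)=\operatorname{sign}\sin\big(2^{\nu(k)}\pi u\big).\tag{6}$$
The $g(\cdot\,;k)$ are Rademacher functions, so the model outputs $y_s^k$ are independent fair signs.

The mean squared error per sample is $1$ for the correct model and $3$ for every other model. Take $h=2L$. By Chernoff's bound, both error probabilities in (C3) are at most $e^{-\gamma_0L}$, for an absolute constant $\gamma_0>0$. The system of Theorem 2 is (6) with $L=\lceil I/\gamma_0\rceil$. For a small enough error scale parameter, it also satisfies the goodness-of-model condition (A3) of Petridis & Kehagias.

In this system a wrong model gives no hint of where the correct one lies. The following informal count explains the size of $m^*$; a *cost* means minus the logarithm of a probability.

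In the positive case the parameter can spread itself over a cube of side $\kappa$, and then drift away, at a cost of order $\kappa$. For $d\ge3$ it meets the bank about $m\kappa^{1-d}$ times on the way. At each meeting, either the noise conceals it, at cost $I$, or it steps out of the bank, at cost $m^{1/d}$. The total is
$$\kappa+m\kappa^{1-d}\min\{I,m^{1/d}\}.$$
Tracking fails when the minimum over $\kappa$ is much smaller than $\log K$, because recovery takes a time that grows as a power of $K$. This gives (3).

## 5 Conclusions

For a random-walk parameter in dimension at least three, searching the grid reduces the worst-case bank size from $K$ to the order $m^*$ in (3), and no on-line scheme based on simulation reduces it further. The answer depends on whether long switches are impossible or merely exponentially unlikely.

Three questions remain open. We have not found the leading constants, or their dependence on $d$ and on the switching rate. Remark 4 leaves a gap of a power of $\log\log K$. Finally, we claim no lower bound for $d\le2$, where the series in Lemma 4 diverges.

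## A Appendix: Proofs of the Theorems

We begin with a single search. Call the value returned by a search of duration $n$ *good* if it is within $2vn$ of the parameter in the last block of that search.

**Lemma 3** *Let $I$ be sufficiently large and $T\le I$. Consider a search over blocks $t_0+1,\dots,t_0+n$ with centre $z$, and condition on $\mathcal F_{t_0}$. Outside an event of probability at most*
$$\delta_n=\eta_n+(4\eta_T+4e^{-I})^{q/2}+e^{-Iq/4},$$
*the following hold.*

*(a) The first point of every confirmed trail is good.*

*(b) If $\|z-Z_{t_0}\|\le5vn$, a confirmed trail exists.*

**Proof** Except with probability $\eta_n$, the parameter path during the search has length at most $vn$. Call this event $E$.

For (a), we first count trails. Weighting each sequence by $\exp\{(vn-\sum_j\|k_{j+1}-k_j\|)/T\}$ shows that their number is at most
$$|\Gamma|\,e^{vq}\Big(\sum_{x\in\mathbb Z^d}e^{-\|x\|/T}\Big)^{q-1}\le(CqT)^de^{vq}(CT^d)^{q-1}\le(CT^d)^q .$$

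Now condition on the whole parameter path. Condition (C3) is unaffected, since future steps are independent of the past. A trail containing no point visited during the search can be confirmed only by false fits in $\lceil q/2\rceil$ different sweeps. Choose these sweeps and one block in each, and apply (C3) successively. The probability is at most $2^q(Te^{-I})^{q/2}$.

Hence some such trail is confirmed with probability at most
$$(CT^{d+1/2}e^{-I/2})^q\le e^{-Iq/4}.$$
Every other trail contains a visited point. On $E$, its first point is therefore within $vn+vn$ of $Z_{t_0+n}$.

For (b), suppose the parameter is in $\Gamma$ just before sweep $j$. Let $t_j$ be the block of that sweep assigned to the first tile containing it. Call the sweep *bad* if the path has length more than $vT$ during the sweep, or if model $Z_{t_j}$ does not fit block $t_j$. Sweeps that start with the parameter outside $\Gamma$ are not called bad.

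Given the past, a sweep is bad with probability at most $\eta_T+e^{-I}$. So at least $q/2$ sweeps are bad with probability at most $2^q(\eta_T+e^{-I})^{q/2}$.

Under the hypothesis of (b), the path stays in $\Gamma$ on $E$, and $Z_{t_1},\dots,Z_{t_q}$ is a trail. In each sweep that is not bad, $Z_{t_j}$ is within $vT$ of its tile, so it is run and it fits. If fewer than $q/2$ sweeps are bad, this trail is confirmed. ∎

**Proof of Theorem 1** Take $I_0$ and $N_0$ large. In the positive case every level has $5\le T\le I$, so $\delta_n\le3e^{-n/4}$. In the band case $\delta_n\le2e^{-In/4}$. In both cases $\delta_{n_1}\le3K^{-2}$.

Let $p_j$ be the probability that the $j$-th value of the top level is not good, with $p_0=0$. By Lemma 3, a good value is followed by a good one with probability at least $1-\delta_{n_1}$. Any value is followed by a good one with probability at least $(1-\delta_{n_1})/K\ge1/(2K)$, because when (a) holds the search returns either a good point or a uniform one. Thus
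$$p_{j+1}\le\delta_{n_1}+\Big(1-\frac1{2K}\Big)p_j,\qquad\text{and so}\qquad p_j\le2K\delta_{n_1}\le\frac6K .$$

Let $\epsilon_n$ be the supremum, over the searches of level $n$, of the probability that the returned value is not good. For $n<n_1$, the centre of a search was returned by level $2n$ either $0$ or $n$ blocks before the search starts. If it was good, it is within $5vn$ of the parameter at the start, except on an event of probability $\eta_n$. Lemma 3 gives
$$\epsilon_n\le\epsilon_{2n}+\eta_n+\delta_n .$$

In any block, the parameter lies within $3vn_0$ of the value of level $n_0$, except with probability $\epsilon_{n_0}+\eta_{n_0}$. Applying (C3) to the models in that cube gives
$$\Pr(\hat Z_t\ne Z_t)\le\frac6K+\sum_{\text{levels }n}(\eta_n+\delta_n)+\eta_{n_0}+(6vn_0+1)^de^{-I}\le Ce^{-J/4}.$$

It remains to count models. In the band case, (5) sums over the levels to at most $Cn_1^d\le Cm^*$. In the positive case $T^{d+1}\le n^d$, so level $n$ uses at most
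$$Cn^d/T\le C\big(n^d/I+n^{d^2/(d+1)}\big)$$
models. These terms sum geometrically to at most $Cm^*$. The last cube adds at most $Cn_0^d\le Cm^*$ models in either case. ∎

We turn to the lower bound. From now on $d\ge3$, $N$ is large and $H=\lfloor\sqrt N\rfloor$. For a random path $X=(X_1,\dots,X_H)$ in $\Theta$ with $X_0=0$, let $D(X)$ be the relative entropy of its law with respect to that of $(Z_1,\dots,Z_H)$. We use the chain rule, convexity and the data processing inequality for relative entropy (Cover & Thomas, 2006).

**Lemma 4** *For each integer $1\le\kappa\le H$ there is a random path $X$ such that, with $a_t=\max_k\Pr(X_t=k)$:*

*(i) $D(X)\le C\kappa$;*

*(ii) $\sum_{\kappa<t\le H}a_t\le C\kappa^{1-d}$;*

*(iii) for $t\ge2$, $X_t=X_{t-1}+\zeta_t \pmod N$, where the law of $\zeta_t\in\mathbb Z^d$ given $X_{t-1}$ is at most $2r$.*

*In the positive case we may also require*

*(iv) $\sum_{t\le H}a_t\le C\kappa^{1-d}$ and $\mathbb E\|X_1\|\le C\kappa$.*

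**Proof** Let $\alpha=\min\{r(0),r(e_1),\dots,r(e_d)\}/(2d)$, and put
$$\beta_t=\alpha\min\{1,(\kappa/t)^{3/5}\},\qquad B_t=\beta_1+\dots+\beta_t\ge t\beta_t .$$
Draw $\omega$ uniformly from $[0,1]^d$. Given $\omega$, let the steps $\zeta_t$ be independent with laws
$$r_t=r+\beta_t\sum_{i=1}^d\omega_i\,(\mathbf 1_{e_i}-\mathbf 1_0),$$
where $\mathbf 1_x$ is the unit mass at $x$. Then $r/2\le r_t\le2r$, and $r_t$ has mean $\beta_t\omega$. Put $W_t=\zeta_1+\dots+\zeta_t$ and $X_t=W_t \bmod N$. Property (iii) holds.

The relative entropy of $r_t$ with respect to $r$ is at most their $\chi^2$-divergence, which is at most $C\beta_t^2$. Since $\sum_t\beta_t^2\le C\kappa$, (i) follows.

For (ii), fix $\omega$ and $t\ge2$, and split $W_t$ into two independent sums of $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ steps. By (C1), the characteristic functions satisfy
$$|\hat r_j(\theta)|\le\tfrac12+\tfrac12|\hat r(\theta)|\le e^{-\|\theta\|^2/C}\qquad\text{on }[-\pi,\pi]^d .$$
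By Fourier inversion, each half has atoms of size at most $Ct^{-d/2}$. By the Marcinkiewicz–Zygmund inequality, each half has centred absolute $(d+1)$-th moment at most $Ct^{(d+1)/2}$.

If $W_t=x$, one half deviates from its mean by at least $\|x-B_t\omega\|/2$, and the value of the other half is then prescribed. Therefore
$$\Pr(W_t=x\mid\omega)\le Ct^{-d/2}\big(1+\|x-B_t\omega\|/\sqrt t\,\big)^{-d-1}.$$
Integrating the right side over all $\omega\in\mathbb R^d$ gives $\Pr(W_t=x)\le CB_t^{-d}$.

Reduction modulo $N$ increases the largest atom by at most $\Pr(\|W_t\|\ge N/2)$. Since $t\le\sqrt N$ and the steps have a uniformly bounded exponential moment, this is at most $CN^{-d}\le CB_t^{-d}$. Hence, for $t>\kappa$,
$$a_t\le C\kappa^{-3d/5}\,t^{-2d/5}.$$
As $2d/5>1$, summation gives (ii).

In the positive case, add to the first step an independent vector uniform on $\{1,\dots,\kappa\}^d$. This preserves (ii) and (iii), and makes $a_t\le\kappa^{-d}$ for all $t\ge1$, so (iv) holds. Given $\omega$, the relative entropy of the new first step $\zeta$ is at most $\mathbb E[-\log r(\zeta)]$. By (C2) this is at most $C\kappa$, so (i) is preserved. ∎

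The next lemma bounds the cost of avoiding the bank altogether.

**Lemma 5** *In the positive case, let $m\ge1$ and $b=\lceil m^{1/d}\rceil\le\kappa\le H$. Let $A_1,\dots,A_H\subset\Theta$ have at most $m+1$ points each. There is a random path $X'$ with $X'_t\notin A_t$ for all $t$ and*
$$D(X')\le C\kappa+Cm^{1+1/d}\kappa^{1-d}.$$

**Proof** A cube of radius $b$ has more than $m+1$ points. So there is a map $\phi_t:\Theta\to\Theta\setminus A_t$ that fixes the points outside $A_t$ and moves no point farther than $b$. Take $X$ from Lemma 4, with (iv), and put $X_t'=\phi_t(X_t)$.

Write $\ell(x)=-\sum_t\log R_{x_{t-1}x_t}$, and let $\mathrm{Ent}$ denote Shannon entropy. Then $D(X)=\mathbb E\ell(X)-\mathrm{Ent}(X)$, and likewise for $X'$. Since $X'$ is a function of $X$,
$$D(X')\le D(X)+\mathbb E[\ell(X')-\ell(X)]+\sum_t\mathrm{Ent}(X_t\mid X'_t).\tag{A.1}$$

The value $X_t'$ determines $X_t$ unless $X_t'\in\phi_t(A_t)$. That event requires $X_t\in A_t\cup\phi_t(A_t)$, and it leaves at most $m+2$ possibilities for $X_t$. Thus
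$$\mathrm{Ent}(X_t\mid X_t')\le2(m+1)a_t\log(m+2)\le Cmb\,a_t .$$

For $t\ge2$, the $t$-th term of $\ell(X')-\ell(X)$ vanishes unless $X_{t-1}\in A_{t-1}$ or $X_{t-1}+\zeta_t\in A_t$. In that event it is at most $C(b+\|\zeta_t\|)$, by (C2). By (iii), its expectation is at most
$$\sum_x2r(x)\cdot2(m+1)a_{t-1}\cdot C(b+\|x\|)\le Cmb\,a_{t-1}.$$
The term $t=1$ has expectation at most $C(b+\mathbb E\|X_1\|)\le C\kappa$. Substituting these bounds in (A.1), and using (i) and (iv), proves the lemma. ∎

Now put
$$\Psi=I\,m^{1/d}\ \ \text{(band case)},\qquad\Psi=\big(m\min\{I,m^{1/d}\}\big)^{1/d}\ \ \text{(positive case)}.$$
Since $I,m\ge1$, we have $\Psi\ge m^{1/d}\ge1$.

**Lemma 6** *Consider the system (6) with $L=\lceil I/\gamma_0\rceil$, and suppose $\Psi\le\log K$. There is an integer $\kappa\le C\Psi$ such that, for every deterministic algorithm with $m$ models and every $t$,*
$$\Pr\big(\hat Z_j\ne Z_j\text{ for all }t+\kappa<j\le t+H\ \big|\ \mathcal F_t\big)\ge e^{-C\Psi}.$$

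**Proof** Given $\mathcal F_t$, the future is a new instance of the same problem with some deterministic algorithm. The joint law of the model outputs is invariant under translations of $\Theta$. So we may take $t=0$ and $Z_0=0$. Let $G$ be the event in the statement.

Take $\kappa=\lceil\kappa_0m^{1/d}\rceil$ in the band case and $\kappa=\lceil\kappa_0\Psi\rceil$ in the positive case. The constant $\kappa_0\ge1$ is chosen so that the sum in Lemma 4(ii) is at most $1/2$. For large $N$ we have $\kappa<H$.

Let $O$ be the record of everything the algorithm sees in blocks $1,\dots,H$. It determines all $S_j$ and $\hat Z_j$. Let $\mathbb P$ be the true law of $(Z,O)$. Define the *null law* of $O$ by giving the algorithm independent data: each $y_s$ is a fair sign plus a standard Gaussian, and each requested $y_s^k$ is a fresh fair sign.

In the true system, $Y_j$ has the same law as under the null law, whatever $Z_j$ is. Given $Y_j$ and $Z_j$, the model outputs in block $j$ are independent signs. They are fair, except that $y_s^{Z_j}$ equals $\pm1$ with probability $e^{\pm y_s}/(2\cosh y_s)$. So, given the path $Z$, the density of $O$ with respect to the null law is
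$$\prod_{j:\,Z_j\in S_j}\ \prod_{s\text{ in block }j}\frac{\exp(y_s\,y_s^{Z_j})}{\cosh y_s}.\tag{A.2}$$

We construct a law $\mathbb Q$ of $(Z,O)$ with
$$\mathbb Q(G)\ge\tfrac12,\qquad D(\mathbb Q\,\|\,\mathbb P)\le C\Psi.\tag{A.3}$$
In each case $O$ has the null law under $\mathbb Q$.

*The band case, and the positive case with $I\le m^{1/d}$.* Let $Z$ be the path of Lemma 4, independent of $O$. Then $\mathbb Q(\hat Z_j=Z_j)\le a_j$, so $\mathbb Q(G)\ge1/2$. Also $\mathbb Q(Z_j\in S_j\mid O)\le\min\{1,ma_j\}$.

Each factor of (A.2) is at least $e^{-2|y_s|}$, and $2\,\mathbb E|y_s|\le2\sqrt2<3$. Hence
$$D(\mathbb Q\,\|\,\mathbb P)\le C\kappa+3L\sum_{j\le H}\min\{1,ma_j\}.$$
In the band case the sum is at most $\kappa+Cm\kappa^{1-d}\le Cm^{1/d}$, by (ii). In the positive case it is at most $Cm\kappa^{1-d}$, by (iv), and $Im=\Psi^d$. Since $L\le CI$, (A.3) holds in both cases.

*The positive case with $I>m^{1/d}$.* Given $O$, let $Z$ be the path of Lemma 5 for the sets $A_j=S_j\cup\{\hat Z_j\}$. Then $\mathbb Q(G)=1$, and the product (A.2) is empty $\mathbb Q$-almost surely. Since now $m^{1+1/d}=\Psi^d$,
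$$D(\mathbb Q\,\|\,\mathbb P)\le C\kappa+Cm^{1+1/d}\kappa^{1-d}\le C\Psi .$$

Finally, data processing gives
$$D(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(G)\log\frac1{\mathbb P(G)}-\log2 .$$
Together with (A.3) and $\Psi\ge1$, this yields $\mathbb P(G)\ge e^{-C\Psi}$. ∎

**Proof of Theorem 2** Let $\gamma_1<1$ and $1\le m\le\gamma_1m^*$. We claim that
$$\Psi\le\gamma_1^{1/d}\log K .$$
In the band case $m^*>1$ forces $J=I$, and the claim follows from (3). In the positive case, use $\Psi\le(mI)^{1/d}$ if $J=I$, and $\Psi\le m^{(d+1)/d^2}$ otherwise. Since $\log K=d\log N$, we can choose $\gamma_1$ so small that the probability in Lemma 6 is at least $N^{-1/8}$.

First let the algorithm be deterministic. Let $F_t$ be the event that it is correct in block $t$ and wrong in all blocks $t+\kappa+1,\dots,t+H$. By Lemma 6,
$$\Pr(F_t)\ge N^{-1/8}\Pr(\hat Z_t=Z_t).$$

Among any $H$ consecutive indices, at most $\kappa+1$ of the events $F_t$ occur, because all that occur lie within $\kappa$ of the first. Therefore
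$$\sum_{j=1}^t\Pr(\hat Z_j=Z_j)\le N^{1/8}(\kappa+1)\lceil t/H\rceil .$$
This bound is the same for all deterministic algorithms, so it extends to randomized ones by averaging. Since $\kappa\le C\log K$ and $H=\lfloor\sqrt N\rfloor$,
$$c\le N^{1/8}(\kappa+1)/H\le N^{-1/4}$$
for all sufficiently large $N$. ∎

## References

[1] Arias-Castro, E., Candès, E.J., Helgason, H. and Zeitouni, O. (2008). "Searching for a trail of evidence in a maze", *Annals of Statistics*, vol.36, pp.1726-1757.

[2] Benjamini, I., Pemantle, R. and Peres, Y. (1998). "Unpredictable paths and percolation", *Annals of Probability*, vol.26, pp.1198-1211.

[3] Brown, S.S. (1980). "Optimal search for a moving target in discrete time and space", *Operations Research*, vol.28, pp.1275-1289.

[4] Chong, M.S., Nešić, D., Postoyan, R. and Kuhlmann, L. (2015). "Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework", *IEEE Trans. on Automatic Control*, vol.60, pp.2336-2349.

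[5] Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*, 2nd ed., Wiley.

[6] Hellman, O. (1971). "Optimal search for a randomly moving object in a special case", *Journal of Applied Probability*, vol.8.

[7] Kim, S.W.P. and Lamacraft, A. (2024). "The planted directed polymer: inferring a random walk from noisy images", arXiv preprint.

[8] Lainiotis, D.G. (1971). "Optimal adaptive estimation: structure and parameter adaptation", *IEEE Trans. on Automatic Control*, vol.16, pp.160-170.

[9] Li, X.R. and Bar-Shalom, Y. (1996). "Multiple-model estimation with variable structure", *IEEE Trans. on Automatic Control*, vol.41, pp.478-493.

[10] Magill, D.T. (1965). "Optimal adaptive estimation of sampled stochastic processes", *IEEE Trans. on Automatic Control*, vol.10, pp.434-439.

[11] Maybeck, P.S. and Hentz, K.P. (1987). "Investigation of moving-bank multiple model adaptive algorithms", *Journal of Guidance, Control, and Dynamics*, vol.10, pp.90-96.

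[12] McCulloch, E. and Nahum, A. (2026). "Bayesian tracking of a diffusing target in two and three dimensions", arXiv:2609.00144.

[13] Petridis, V. and Kehagias, Ath. (1998). "A multi-model algorithm for parameter estimation of time-varying nonlinear systems", *Automatica*, vol.34, pp.469-475.
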